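\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Distance Comparisons for Discrete Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Marsiglietti and Pandey bounded the 1-Wasserstein distance between two centered log-concave distributions on $\Z$ in terms of their L\'evy-Prokhorov distance and their first absolute moments. We give a short, self-contained proof, which improves the constants and needs no centering. The same tail estimate yields their comparison between Wasserstein distances and, for centered measures and under their other hypotheses, their bounds on the Kullback-Leibler and $\chi^2$-divergences.
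\end{abstract}

\section{Introduction}

Several classical inequalities between statistical distances can be reversed under log-concavity. Meckes and Meckes \cite{MM} showed this for isotropic log-concave measures on $\R^n$, and Marsiglietti and Pandey \cite{MP} did so for log-concave measures on the integers. The purpose of this note is to give a simpler proof of the discrete results.

A sequence $u \colon \Z \to [0,\infty)$ is called log-concave if its support consists of consecutive integers and
$$ u(k)^2 \geq u(k-1)u(k+1), \quad k \in \Z. $$
The ratio $u(k+1)/u(k)$ is then nonincreasing on the support. A probability measure $\mu$ on $\Z$, or a random variable with law $\mu$, is called log-concave if the sequence $\mu(k) = \mu(\{k\})$ is. By monotonicity of the ratios, such a measure has finite moments of all orders.

Throughout, $\mu \neq \nu$ are probability measures on $\Z$, and $X$ and $Y$ are random variables with laws $\mu$ and $\nu$. We write $\N = \{0,1,2,\dots\}$, $x_+ = \max\{x,0\}$, and
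$$ L_X = 2\E[|X|] + 1. $$
The following distances will be compared, with the definitions of \cite{MP}.

\begin{enumerate}

\item The L\'evy-Prokhorov distance is
$$ d_{LP}(\mu,\nu) = \inf\{\eps > 0 : \mu(A) \leq \nu(A^{\eps}) + \eps \mbox{ for every Borel } A \subset \R\}, $$
where $A^{\eps}$ is the open $\eps$-neighborhood of $A$.

\item The total variation distance is
$$ d_{TV}(\mu,\nu) = \sum_{k \in \Z} |\mu(k) - \nu(k)|. $$

\item The Wasserstein distance of order $p \geq 1$ is
$$ W_p(\mu,\nu) = \inf \E[|X-Y|^p]^{\frac1p}, $$
the infimum being over all couplings $(X,Y)$ of $\mu$ and $\nu$.

\item When the support of $\nu$ contains that of $\mu$, the Kullback-Leibler divergence and the $\chi^2$-divergence are
$$ D(\mu\|\nu) = \sum_k \mu(k) \log \frac{\mu(k)}{\nu(k)}, \qquad \chi^2(\mu\|\nu) = \sum_k \frac{(\mu(k)-\nu(k))^2}{\nu(k)}, $$
with sums over the support of $\nu$.

\end{enumerate}

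We now recall what is known. The first main theorem of Marsiglietti and Pandey \cite[Theorem 3.1]{MP} states that, if $\mu$ and $\nu$ are log-concave and centered (that is, have mean zero), then
\begin{equation}\label{source}
W_1(\mu,\nu) \leq 4 \max\{L_X,L_Y\} \, d_{LP}(\mu,\nu) \log\left( \frac{2e(L_X+L_Y)}{\max\{L_X,L_Y\} \, d_{LP}(\mu,\nu)} \right).
\end{equation}
Their other three theorems bound $W_q$ in terms of $W_p$, and the two divergences in terms of $d_{TV}$.

The proof of \eqref{source} in \cite{MP} starts from a bound on all moments of a log-concave law on $\N$, obtained by convex majorization in \cite{MMel} (see \cite[Section 7.3]{SS} for related moment bounds). This is carried over to $\Z$ by symmetrization, using that convolution preserves log-concavity. The moments are then summed into an exponential moment, which gives a concentration inequality. A truncation and the coupling representation of $d_{LP}$ finish the proof. The Kullback-Leibler bound also uses the varentropy inequality of \cite{MPC}, the entropy bound of \cite{Mas}, and an estimate of the largest atom from \cite{BMM}.

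Our proof works with the sequence $\varphi(k) = \E[(X-k)_+]$, which is itself the error made in truncating $X$ at level $k$. It is log-concave, being a tail sum of tail sums, and $\varphi(-n) \geq n + \E[X] \geq 3\varphi(0)$ as soon as $n \geq 2\E[|X|]$. So $\varphi$ decays exponentially on $\N$, at the required rate. This replaces the moment bound, the symmetrization and the exponential moment. The proofs below also use neither the general coupling representation of $d_{LP}$ nor any entropy estimate.

Several ideas here are classical. That tail sums and tail integrals preserve log-concavity is well known in reliability theory (see, e.g., \cite{BP}, \cite{BB}). Deducing exponential decay from one drop by a fixed factor is the principle behind Borell's lemma \cite{Bor}. Truncation at a logarithmic level is taken from \cite{MM} and \cite{MP}. What we add is to apply the principle to $\varphi$, where the drop is immediate, and to treat the divergences term by term.

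Section \ref{prelim} contains the tail estimate and the standard facts that we need, all with proofs. The comparisons are proved in Section \ref{main}, where each is followed by a check that it implies its counterpart in \cite{MP}.

\section{Preliminaries}\label{prelim}

We begin with the classical fact about tail sums.

\begin{lemma}\label{tail-sum}
If $u$ is log-concave and $T(k) = \sum_{i \geq k} u(i)$ is finite for all $k \in \Z$, then $T$ is log-concave.
\end{lemma}

\begin{proof}
The support of $T$ is an interval because $T$ is monotone. Moreover,
$$ T(k)^2 - T(k-1)T(k+1) = u(k)T(k) - u(k-1)T(k+1) = \sum_{i \geq k} \big( u(k)u(i) - u(k-1)u(i+1) \big), $$
and each term is nonnegative because the ratios of $u$ are nonincreasing.
\end{proof}

The next lemma is the key estimate.

\begin{lemma}\label{key}
Let $X$ be log-concave on $\Z$, and let $L = L_X$. Then, for all $t \geq 0$,
$$ \E[(|X|-t)_+] \leq \frac{L}{2} \, e^{-t/L}. $$
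\end{lemma}

\begin{proof}
By two applications of Lemma \ref{tail-sum}, the sequence
$$ \varphi(k) = \E[(X-k)_+] = \sum_{j > k} \P(X \geq j), \quad k \in \Z, $$
is log-concave. Let $n = \lfloor L \rfloor$. Since $n > 2\E[|X|]$,
$$ \varphi(-n) \geq n + \E[X] \geq \E[2|X| + X] \geq 3\E[X_+] = 3\varphi(0). $$
Thus the concave sequence $\log \varphi$ falls by more than $1$ between $-n$ and $0$, so its slopes to the right of $0$ are at most $-1/n \leq -1/L$. Hence $\varphi(k) \leq \varphi(0) e^{-k/L}$ for $k \in \N$ (if $\varphi(0)=0$, both sides vanish). Adding the same bound for $-X$ gives
\begin{equation}\label{integer}
\E[(|X|-k)_+] \leq \E[|X|] \, e^{-k/L}, \quad k \in \N.
\end{equation}
Finally, take $k = \lfloor t \rfloor$ and use $\E[|X|] = \frac{L}{2}(1 - \frac{1}{L}) \leq \frac{L}{2} e^{-1/L}$.
\end{proof}

On the integers, the L\'evy-Prokhorov distance has a standard explicit form. From now on, let
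$$ \delta = \sum_{k \in \Z} (\mu(k)-\nu(k))_+ = \frac12 \, d_{TV}(\mu,\nu) \in (0,1]. $$

\begin{lemma}\label{coupling}
One has $d_{LP}(\mu,\nu) = \delta$, and there is a coupling with $\P(X \neq Y) = \delta$.
\end{lemma}

\begin{proof}
The maximum of $\mu(A) - \nu(A)$ is $\delta$, and it is attained at a set $A_0 \subset \Z$. So every $\eps > \delta$ is admissible in the definition of $d_{LP}$. No $\eps < \delta$ is, since then $A_0^{\eps} \cap \Z = A_0$. For the coupling, put mass $\min\{\mu(k),\nu(k)\}$ at each point $(k,k)$, and couple the two remainders arbitrarily. They have mass $\delta$ and disjoint supports.
\end{proof}

These three lemmas suffice for \eqref{source}. To handle higher powers we add a standard property of the increasing convex order (see, e.g., \cite[Section 4.A]{ShSh}). Let $\xi$ have density $e^{-x}$ on $[0,\infty)$.

\begin{lemma}\label{powers}
Let $L > 0$, and let $Z \geq 0$ satisfy $\E[(Z-t)_+] \leq \frac{L}{2} e^{-t/L}$ for all $t \geq 0$. Then, for all $q \geq 1$ and $s \geq 0$,
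$$ \E[(Z^q - (sL)^q)_+] \leq \frac{L^q}{2} \, \E[(\xi^q - s^q)_+]. $$
\end{lemma}

\begin{proof}
By scaling we may take $L=1$. The hypothesis then reads $\E[(Z-t)_+] \leq \frac12 \E[(\xi-t)_+]$, which is the case $q=1$. For $q>1$, apply it inside Taylor's formula
\[ (z^q - s^q)_+ = q s^{q-1}(z-s)_+ + q(q-1) \int_s^{\infty} t^{q-2} (z-t)_+ \, dt, \quad z \geq 0. \qedhere \]
\end{proof}

\section{Main results and proofs}\label{main}

We first prove \eqref{source}, with smaller constants and without centering.

\begin{theorem}\label{w1}
For log-concave probability measures $\mu$ and $\nu$ on $\Z$,
$$ W_1(\mu,\nu) \leq (L_X + L_Y) \, d_{LP}(\mu,\nu) \log\left( \frac{\sqrt{e}}{d_{LP}(\mu,\nu)} \right). $$
\end{theorem}

\begin{proof}
Let $\Lambda = L_X + L_Y$. For every coupling and every $s \geq 0$, Lemma \ref{key} gives
\begin{equation}\label{difference}
\E[(|X-Y| - s\Lambda)_+] \leq \E[(|X| - sL_X)_+] + \E[(|Y| - sL_Y)_+] \leq \frac{\Lambda}{2} \, e^{-s}.
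\end{equation}
For the coupling of Lemma \ref{coupling}, it follows that
$$ \E[|X-Y|] \leq s\Lambda \, \P(X \neq Y) + \E[(|X-Y| - s\Lambda)_+] \leq \Lambda \left( s\delta + \frac{e^{-s}}{2} \right). $$
Take $s = \log(1/\delta)$.
\end{proof}

\begin{remark}
Since $\max\{L_X,L_Y\} \leq \Lambda \leq 2\max\{L_X,L_Y\}$, the right-hand side of \eqref{source} is at least $2\Lambda\delta\log(2e/\delta)$. This is more than twice the bound of Theorem \ref{w1}, so \eqref{source} follows.
\end{remark}

\begin{remark}
The logarithm cannot be removed, which answers the question in \cite[Remark 3.4]{MP} for measures on $\Z$. Let $\mu(k) = 2^{-|k|}/3$, and let $\nu$ be $\mu$ conditioned on $\{|k| < N\}$, for an integer $N \geq 1$. Both are centered and log-concave, with $\E[|Y|] \leq \E[|X|] = 4/3$ and $\delta = \P(|X| \geq N) = \frac43 2^{-N}$. Given $|X| \geq N$, the mean of $|X|$ is $N+1$. Therefore
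$$ W_1(\mu,\nu) \geq \E[|X|] - \E[|Y|] = \delta \, (N + 1 - \E[|Y|]) \geq \delta \left( N - \frac13 \right) \geq \delta \log_2 \frac{1}{\delta}. $$
\end{remark}

Because \eqref{difference} holds for every coupling, it also compares Wasserstein distances of different orders.

\begin{theorem}\label{wq}
Let $\mu$ and $\nu$ be log-concave probability measures on $\Z$, and let $1 \leq p \leq q$. With $\Lambda = L_X + L_Y$ and $K = \Lambda^q \sqrt{\Gamma(2q+1)}$, one has $W_p^p(\mu,\nu) \leq K/2$ and
$$ W_q^q(\mu,\nu) \leq W_p^p(\mu,\nu) \left( \frac12 + (2\Lambda)^{q-p} \log^{q-p}\left( \frac{K}{W_p^p(\mu,\nu)} \right) \right). $$
\end{theorem}

\begin{proof}
Take any coupling, and let $Z = |X-Y|$. By \eqref{difference}, Lemma \ref{powers} and the Cauchy-Schwarz inequality,
$$ \E[(Z^q - (s\Lambda)^q)_+] \leq \frac{\Lambda^q}{2} \, \E[\xi^q 1_{\{\xi > s\}}] \leq \frac{K}{2} \, e^{-s/2}, \quad s \geq 0. $$
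As $Z$ is integer valued, $Z^p \leq Z^q$, so the case $s=0$ gives the first claim. Next, $Z^q \leq (s\Lambda)^{q-p} Z^p + (Z^q - (s\Lambda)^q)_+$ for $s>0$. Taking expectations and minimizing over couplings, we get
$$ W_q^q(\mu,\nu) \leq (s\Lambda)^{q-p} \, W_p^p(\mu,\nu) + \frac{K}{2} \, e^{-s/2}. $$
Take $s = 2\log(K/W_p^p(\mu,\nu))$.
\end{proof}

\begin{remark}
Replacing $\frac12$ by $2$, and $2\Lambda$ by the larger number $8\max\{L_X,L_Y\}$, gives exactly the bound stated for centered measures in \cite[Theorem 3.5]{MP}.
\end{remark}

For the divergences we use the reference measures of \cite{MP}. Given $a > 0$ and $c \geq 1$, write $\nu \in \mathcal{Q}(a,c)$ if $\nu$ is a probability measure on $\Z$ such that
$$ \frac{1}{\nu(k)} \leq c \, e^{ak^2} \quad \mbox{whenever } \nu(k) > 0. $$
We bound each summand of the divergence by means of
$$ w(k) = (\mu(k) - \nu(k))_+, $$
as is usual for reverse Pinsker inequalities (see, e.g., \cite{SV}, \cite{Bin}). Note that $w(k) \leq \mu(k)$ and $\sum_k w(k) = \delta$.

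\begin{theorem}\label{kl}
Let $\nu \in \mathcal{Q}(a,c)$, and let $\mu$ be a log-concave probability measure on $\Z$ with support contained in that of $\nu$. Then, with $\delta = d_{TV}(\mu,\nu)/2$,
$$ D(\mu\|\nu) \leq \delta \left( a L_X^2 \log^2\left( \frac{e}{\delta} \right) + \log(c) + 1 \right). $$
\end{theorem}

\begin{proof}
For $0 < y < x \leq 1$,
$$ x \log\frac{x}{y} = (x-y)\log\frac{x}{y} + y\log\frac{x}{y} \leq (x-y)\left( \log\frac{1}{y} + 1 \right). $$
The summands of $D(\mu\|\nu)$ with $\mu(k) \leq \nu(k)$ are nonpositive, so
$$ D(\mu\|\nu) \leq \sum_k w(k) \, (ak^2 + \log(c) + 1). $$
Let $s = \log(1/\delta)$. By Lemmas \ref{key} and \ref{powers}, and since $\E[(\xi^2-s^2)_+] = 2(s+1)e^{-s}$,
\[ \sum_k w(k) k^2 \leq (sL_X)^2 \delta + \E[(X^2 - (sL_X)^2)_+] \leq L_X^2 \delta \, (s^2 + s + 1) \leq L_X^2 \delta \, (s+1)^2. \qedhere \]
\end{proof}

\begin{remark}
Let $\sigma^2 = \Var(X)$. The bound of \cite[Theorem 3.10]{MP}, for $c \geq 2$, is
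\begin{equation}\label{source-kl}
D(\mu\|\nu) \leq 2\delta \left( 32a(2\sigma+1)^2 \log^2\left( \frac{A+B}{\sqrt{2}\,\delta} \right) + 2\log(c) + 1 \right),
\end{equation}
where $A = \log(c) + 10a + 41a\sigma^2$ and $B = \frac52 + (1+12\sigma^2)^{1/4}\log(2\pi e(\sigma^2 + \frac{1}{12}))$. Since $A + B \geq \frac52 > \sqrt{2e}$, the first logarithm in \eqref{source-kl} is at least $\frac12\log(e/\delta)$. If $\mu$ is centered, then $L_X \leq 2\sigma+1$, and so Theorem \ref{kl} implies \eqref{source-kl}.

Centering is used in the proof of \eqref{source-kl} in \cite{MP}, although the statement there omits it, and \eqref{source-kl} is false without it. Indeed, take $\nu(k)$ proportional to $e^{-k^2}$, so that $\nu \in \mathcal{Q}(1,2)$, and let $\mu$ be the point mass at $N$. Then $D(\mu\|\nu) \geq N^2$, while $\sigma = 0$ and $\delta \to 1$ as $N \to \infty$. In Theorem \ref{kl} the mean is accounted for by $L_X$.
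\end{remark}

We end with the $\chi^2$-divergence.

\begin{theorem}\label{chi}
Let $\mu$ and $\nu$ be as in Theorem \ref{kl}. Suppose that $\E[|X|] \leq 1$ and that $M = \E[e^{2aX^2}]$ is finite. Then, for all $t \geq 0$,
$$ \chi^2(\mu\|\nu) \leq \frac{c}{2} \, d_{TV}(\mu,\nu) \left( e^{at^2} + \sqrt{2M} \, e^{-t/6} \right). $$
\end{theorem}

\begin{proof}
Summing the inequality $(x-y)^2/y \leq (x-y)_+ \, x/y - (x-y)$ with $x = \mu(k)$ and $y = \nu(k) > 0$, we get
$$ \chi^2(\mu\|\nu) \leq \sum_k w(k) \frac{\mu(k)}{\nu(k)} \leq c \, \delta \sup_k \mu(k) e^{ak^2}. $$
If $|k| \leq t$, then $\mu(k)e^{ak^2} \leq e^{at^2}$. If $|k| > t$, we use $\mu(k)e^{ak^2} \leq \sqrt{M\mu(k)}$ together with \eqref{integer}, which, as $L_X \leq 3$, gives
\[ \mu(k) \leq \E[(|X| - |k| + 1)_+] \leq e^{-(|k|-1)/3} \leq 2e^{-t/3}. \qedhere \]
\end{proof}

\begin{remark}
A centered measure with variance at most $1$ has $\E[|X|] \leq 1$. Write $d = d_{TV}(\mu,\nu) \leq 2$, and take $t = \sqrt{\frac1a \log(1 + d^{-1/2})}$ in Theorem \ref{chi}. Then
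$$ \chi^2(\mu\|\nu) \leq \frac{c}{2} \, (d + \sqrt{d}) + c\sqrt{2M} \, e^{-t/6}. $$
This implies \cite[Theorem 3.14]{MP}, which has $c$ in place of $c/2$ and $t/12$ in place of $t/6$.
\end{remark}

\end{document}
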